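# MODIFIED PROJECTION DIRECTIONS AND HIDDEN MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection-type methods of He and of Solodov and Tseng rest on the fact that, for a positive semidefinite matrix $M$, the natural residual points away from every solution once it is multiplied by $I+M^T$. We ask for which $M$ some nonsingular multiplier has this effect for all right-hand sides, and whether the multiplier has to be known. For the linear complementarity problem, we call such matrices *hidden monotone*. We show that every linear complementarity problem with rational data and a hidden monotone matrix can be solved exactly, or found to have no solution, in polynomial time, with no information about the multiplier. We also show that the infimum, over diagonal similarities, of the norm of the Cayley transform of such a matrix is at most $\pi/2$, and that this constant is sharp. The class contains P-matrices whose optimized handicap is exponential in their encoding length, though it does not contain all P-matrices. Recognizing it is co-NP-hard.

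**Key words.** Linear complementarity problem, projection-type methods, natural residual, polynomial-time algorithm, handicap, matrix cube.

**AMS subject classifications.** 90C33, 90C60, 65K15

## 1. Introduction.

Let $X$ be a nonempty closed convex set in $\Re^n$, let $M$ be an $n\times n$ matrix, and let $q\in\Re^n$. The affine variational inequality problem asks for an $x^*\in X$ with

$$(Mx^*+q)^T(x-x^*)\ge 0\quad\forall x\in X. \tag{1}$$

Its solutions are the zeros of the natural residual $r(x)=x-[x-Mx-q]^+$, where $[\cdot]^+$ is the projection onto $X$. When $X$ is the nonnegative orthant, $r(x)=\min\{x,Mx+q\}$ and (1) is the linear complementarity problem LCP$(M,q)$ [3].

For $M$ positive semidefinite, He [9] and Solodov and Tseng [15] solve (1) by iterations of the form

$$x^{new}:=x-\gamma P^{-1}Wr(x), \tag{2}$$

with $\gamma>0$, with $P$ symmetric positive definite, and with $W=I+M^T$. The purpose of $W$ is to turn the residual away from the solutions. Accordingly, we call a nonsingular matrix $W$ a *multiplier for $M$ on $X$* if, for every $q$ and every solution $x^*$ of (1),

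$$(x-x^*)^TWr(x)\ge0\quad\forall x\in\Re^n. \tag{3}$$

Condition (3) is necessary if (2) is never to increase the distance to a solution in the norm defined by $P$. It is then natural to ask which matrices have a multiplier, and whether the mere existence of one makes the problem tractable. We study these questions for the orthant. If $M$ has a multiplier there, we call $M$ *hidden monotone*, by analogy with the hidden Z-matrices that originate in [11].

The benchmark for such a class is the theory of interior-point methods. The *handicap* $\kappa(M)$ is the least $\kappa\ge0$ such that

$$\sum_{i:\,v_i(Mv)_i<0}|v_i(Mv)_i|\le(1+4\kappa)\sum_{i:\,v_i(Mv)_i>0}v_i(Mv)_i\quad\forall v\in\Re^n. \tag{4}$$

Kojima, Megiddo, Noma, and Yoshise [10] solve LCP$(M,q)$ in time polynomial in the input length and $\kappa(M)$. E.-Nagy and Végh [6] recently replaced $\kappa(M)$ by the *optimized handicap* $\kappa^*(M)=\inf_D\kappa(DM)$, where $D$ ranges over positive diagonal matrices. This number can still be exponential in the input length. As noted in [6], polynomial solvability for all matrices of finite handicap, which include the P-matrices, is an open problem.

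In §2 we show that a single multiplier can serve all sets $X$ only if $M$ is positive semidefinite. On the orthant there is more room, and its extent is measured sharply by the constant $\pi/2$ (Theorems 2.1 and 2.2). In §3 we prove the main result: hidden monotone LCPs with rational data are solvable in polynomial time (Algorithm 3.1 and Theorem 3.1). The multiplier is not part of the input, need not be rational, and may be arbitrarily ill conditioned. In §4 we show that the optimized handicap can be exponential in this class, so that the bound of [6] does not give our result, and that membership in the class is co-NP-hard (Theorems 4.1 and 4.2). Open questions are given in §5.

Several ideas come from earlier work. Lemma 2.3 is a form of the rank-two case of the matrix cube theorem of Ben-Tal and Nemirovski [2], and we use their Gaussian argument. The search in Algorithm 3.1 follows the "ellipsoid against hope" scheme of Papadimitriou and Roughgarden [13], in the form for linear maps used by Zhang et al. [16]. The method of [6] also runs the ellipsoid method over an unknown matrix, in that case a diagonal one, and also needs a size bound for it. Related polynomial-time methods treat variational inequalities under the Minty condition [1] and $\ell_p$-contractions for even $p$ [5]. An ellipsoid search by itself would give us a running time that depends on the conditioning of $W$. The step that removes this dependence is Lemma 3.1, which we derive from the $\pi/2$ bound.

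Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $|u|$ is the vector of absolute values of the components of $u$. Positive definite and semidefinite matrices need not be symmetric. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. If $I+M$ is nonsingular, the *Cayley transform* of $M$ is $C=(I-M)(I+M)^{-1}$. Polynomial time refers to the Turing model.

## 2. Multipliers for M Non-Monotone.

We first show that nothing is gained if $W$ has to work for every feasible set, as $I+M^T$ does in [15].

**THEOREM 2.1.** *If one matrix $W$ is a multiplier for $M$ on every subspace $X$ of $\Re^n$, then $M$ is positive semidefinite.*

*Proof.* Take $q=0$ and $x^*=0$. If $\Pi$ is the orthogonal projector onto $X$, then
$$2r(v)=(I+M)v-(2\Pi-I)(I-M)v.$$
Given $v\ne0$, let $y=W^Tv\neq0$. Choose $X$ so that the reflection $2\Pi-I$ maps $(I-M)v$ to a nonnegative multiple of $y$. Then (3) gives
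$$0\le 2y^Tr(v)\le\|y\|\,\big(\|(I+M)v\|-\|(I-M)v\|\big),$$
and hence $v^TMv\ge0$. □

From now on $X$ is the nonnegative orthant. Given $M$ and $W$, define

$$\phi(v)=\sum_{i=1}^n\min\{y_iv_i,\;y_i(Mv)_i\},\qquad\text{where } y=W^Tv. \tag{5}$$

**LEMMA 2.1.** *For nonsingular $W$, the following are equivalent: (a) $W$ is a multiplier for $M$; (b) the map $Wr$ is monotone for every $q$; (c) $\phi(v)\ge0$ for all $v$.*

*Proof.* The number $r_i(x+v)-r_i(x)$ lies between $v_i$ and $(Mv)_i$. Thus $v^TW(r(x+v)-r(x))\ge\phi(v)$, and (c) implies (b). Clearly (b) implies (a).

Assume (a), and fix $v$. Put $(x_i^*,w_i^*)=(0,t)$ if the $i$th minimum in (5) is attained by its first term, and $(x_i^*,w_i^*)=(t,0)$ otherwise. For $t>0$, the point $x^*$ solves the LCP with $q=w^*-Mx^*$. For large $t$ we have $v^TWr(x^*+v)=\phi(v)$, which gives (c). □

We call $W$ a *strict* multiplier if $\phi(v)>0$ for all $v\ne0$. This forces $W$ to be nonsingular. It also forces $M$ to be a P-matrix, because $\phi(v)\le0$ whenever $v_i(Mv)_i\le 0$ for all $i$.

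For a strict multiplier, $Wr$ is strongly monotone and Lipschitz continuous, so (2) converges linearly for every $P$ and every small constant $\gamma$. For any multiplier, [15, Algorithm 3.1] applies to the monotone equation $Wr(x)=0$. Both methods require $W$ to be known.

It is convenient to pass to the Cayley transform. For $n\times n$ matrices $Y$ and $C$, let
$$\Phi(Y,C;u)=u^TYu-|Yu|^T|Cu|.$$
Since $2\min\{a,b\}=a+b-|a-b|$, we have

$$2\phi(v)=y^T(I+M)v-|y|^T|(I-M)v|. \tag{6}$$

If $I+M$ is nonsingular, $C$ is the Cayley transform of $M$, and $Y=W^T(I+M)^{-1}$, then the right-hand side of (6) equals $\Phi(Y,C;(I+M)v)$. We also note that, for every positive diagonal $D$,

$$\Phi(D^{-1}YD^{-1},\,DCD^{-1};\,Du)=\Phi(Y,C;u). \tag{7}$$

**LEMMA 2.2.** *(a) If $W$ is a multiplier for $M$, then $I+M$ is nonsingular, and the matrices $Y$ and $C$ just described satisfy, for some $K>0$,*

$$\Phi(Y,C;u)\ge0\quad\text{and}\quad\|Cu\|^2\le K\,u^TYu\qquad\forall u. \tag{8}$$

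*(b) Let $Y,C$ be any matrices satisfying (8). If $0<\delta<1$ and $0<s\le2\delta/K$, then*
$$\Phi(Y+sI,(1-\delta)C;u)\ge\tfrac s2\|u\|^2\quad\forall u.$$

*(c) Let $Y,C$ be any matrices with $\Phi(Y,C;u)>0$ for all $u\ne0$. Then $I-\Sigma C$ is nonsingular for every sign matrix $\Sigma$. Moreover, $M=(I-C)(I+C)^{-1}$ has Cayley transform $C$ and has a strict multiplier.*

*Proof.* (a) Write $y(v)=W^Tv$, $p(v)=(I-M)v$, and $Q(v)=y(v)^T(I+M)v$. By (6), $|y_i(v)p_i(v)|\le Q(v)$ for all $i$ and $v$. In particular, the quadratic form $Q$ is nonnegative.

Suppose that $Q(v)=0$. Fix $i$ and choose $h$ with $y_i(h)\ne0$. Since $Q(h+tv)=Q(h)$ for all real $t$, the polynomial
$$t\mapsto\big(y_i(h)+ty_i(v)\big)\big(p_i(h)+tp_i(v)\big)$$
is bounded. Its first factor is not the zero polynomial, so $p_i(v)=0$. Thus $p$ vanishes on the null space of $Q$, and $\|p\|^2\le KQ$ for some $K>0$. If $(I+M)v=0$, then $Q(v)=0$ and so $2v=p(v)=0$. This proves (a).

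(b) Since $|Yu|^T|Cu|\le u^TYu$, we have
$$\begin{aligned}\Phi(Y+sI,(1-\delta)C;u)&\ge\delta\,u^TYu+s\|u\|^2-s\|u\|\|Cu\|\\&\ge\delta\,u^TYu-\tfrac s2\|Cu\|^2+\tfrac s2\|u\|^2\ \ge\ \tfrac s2\|u\|^2.\end{aligned}$$

(c) If $u=\Sigma Cu$, then $|Cu|=|u|$, so $\Phi(Y,C;u)\le0$ and $u=0$. The choice $\Sigma=-I$ shows that $M$ is well defined. Since $I+M=2(I+C)^{-1}$, its Cayley transform is $C$. By (6), $W=(I+M)^TY^T$ is a strict multiplier. □

The next lemma extracts a diagonal scaling from a full multiplier (cf. [2]).

**LEMMA 2.3.** *Assume that $\Phi(Y,C;u)>0$ for all $u\ne0$. Then there is a positive diagonal $D$ such that $\tilde Y=D^{-1}YD^{-1}$ and $\tilde C=DCD^{-1}$ satisfy*

$$\|\tilde Yu\|^2+\|\tilde Cu\|^2\le\pi\,u^T\tilde Yu\quad\forall u. \tag{9}$$

*In particular, $\|\tilde Y\|\le\pi$ and $\|\tilde C\|\le\pi/2$.*

*Proof.* Let $a_i^T$ and $c_i^T$ be the rows of $Y$ and $C$, and let $A=(Y+Y^T)/2$. Let $\mathcal K$ be the set of symmetric matrices $H$ for which
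$$H-\sum_i\big(t_i^{-1}a_ia_i^T+t_ic_ic_i^T\big)$$
is positive semidefinite for some $t_1,\dots,t_n>0$. This set is convex because $t\mapsto1/t$ is convex. If $\pi A\in\mathcal K$, then (9) holds with $D=\mathrm{diag}(\sqrt{t_i})$.

Otherwise there is a nonzero symmetric $Z$ with $\pi\,\mathrm{tr}(ZA)\le\mathrm{tr}(ZH)$ for all $H\in\mathcal K$. Since $\mathcal K$ is closed under adding symmetric positive semidefinite matrices, $Z$ is positive semidefinite. Let $u$ be a centered Gaussian vector with covariance $Z$, and let $\alpha_i$ and $\beta_i$ be the standard deviations of $a_i^Tu$ and $c_i^Tu$. Taking the infimum over the $t_i$ gives
$$\pi\,\mathbb E\,u^TYu\le2\sum_i\alpha_i\beta_i.$$
For jointly Gaussian standard variables $\xi,\zeta$ with correlation $\varrho$,
$$\mathbb E|\xi\zeta|=\frac2\pi\Big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\Big)\ge\frac2\pi.$$
Hence $2\sum_i\alpha_i\beta_i\le\pi\,\mathbb E\,|Yu|^T|Cu|$, and so $\mathbb E\,\Phi(Y,C;u)\le0$. This is impossible, since $u\ne0$ almost surely.

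Finally, for a unit vector $u$, (9) gives $0\le\|\tilde Cu\|^2\le\|\tilde Yu\|(\pi-\|\tilde Yu\|)\le\pi^2/4$. Both norm bounds follow. □

Hidden monotone matrices arise when a piecewise affine equation $Az-U|Vz+c|=f$ is rewritten as a complementarity problem. The hypothesis below says that the left-hand side of this equation is strongly monotone in $z$ for every $c$.

**LEMMA 2.4.** *Let $A$, $U$, $V$ be $k\times k$, $k\times n$, and $n\times k$ matrices such that $z^TAz>|U^Tz|^T|Vz|$ for all $z\ne0$. Then $C=VA^{-1}U$ is the Cayley transform of a matrix with a strict multiplier.*

*Proof.* By compactness, there is a $\delta\in(0,1)$ with $|U^Tz|^T|Vz|\le(1-\delta)z^TAz$ for all $z$. Let $Y=U^TA^{-1}U$. With $z=A^{-1}Uu$ we have $Yu=U^Tz$, $Cu=Vz$, and $u^TYu=z^TAz$. Since $A$ is positive definite, the pair $Y$, $C/(1-\delta)$ satisfies (8) for some $K$. Now apply Lemma 2.2(b) and (c). □

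We can now locate the class of hidden monotone matrices.

**THEOREM 2.2.** *(a) If $D^2M$ is positive semidefinite for some positive diagonal $D$, or equivalently if the Cayley transform $C$ exists and $\|DCD^{-1}\|\le1$, then $M$ is hidden monotone.*

*(b) If $M$ is hidden monotone, then $\inf_D\|DCD^{-1}\|\le\pi/2$, where $D$ ranges over positive diagonal matrices.*

*(c) For every $t\in(0,\pi/2)$ and all sufficiently large $n$, some $n\times n$ matrix with a strict multiplier has a Cayley transform of spectral radius $t$. Thus the constant in (b) cannot be lowered.*

*Proof.* (a) The equivalence follows from $\|D(I+M)v\|^2-\|D(I-M)v\|^2=4v^TD^2Mv$. Moreover, $\Phi(D^2,C;u)=\|Du\|^2-|Du|^T|DCu|\ge0$. By (6) and Lemma 2.1, $(I+M^T)D^2$ is a multiplier.

(b) By Lemma 2.2(a) and (b), Lemma 2.3 applies to $(1-\delta)C$ for every $\delta\in(0,1)$. Let $\delta\to0$.

(c) Let $\theta_i=\pi i/n$, and let $S$ be the $n\times2$ matrix with rows $\sqrt{2/n}\,(\cos\theta_i,\sin\theta_i)$. Then $S^TS=I$ for $n\ge2$. Let $J$ be the rotation of $\Re^2$ through a right angle, and take $A=I$, $U=S^T$, $V=tSJ$. For $z=(\cos\psi,\sin\psi)^T$,
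$$|U^Tz|^T|Vz|=\frac tn\sum_{i=1}^n|\sin(2\theta_i-2\psi)|.$$
This Riemann sum tends to $2t/\pi<1$, uniformly in $\psi$. Lemma 2.4 therefore applies for large $n$. The nonzero eigenvalues of $C=tSJS^T$ are $\pm t\sqrt{-1}$. □

The matrix $M$ in (c) rotates a plane through the angle $2\arctan t$ and fixes its orthogonal complement. Monotonicity allows angles up to $90^\circ$, while hidden monotonicity allows $115^\circ$.

Part (b) also shows that some P-matrices have no multiplier. Let $M$ be a $3\times3$ cyclic permutation matrix plus $sI$, with $s>0$. Its principal minors are $s$, $s^2$, and $1+s^3$. As $s\to0$, the spectral radius of its Cayley transform tends to $\sqrt3>\pi/2$.

## 3. An Algorithm for W Unknown.

In this section $M$ and $q$ are rational. If $I+M$ is singular, then $M$ is not hidden monotone and we stop. Otherwise we use the classical modulus transformation (see [12]). With $u=(I+M)x+q$ and $b=-(I+C)q$, we have $2r(x)=u-|Cu+b|$. Thus LCP$(M,q)$ is equivalent to $G_0(u)=0$, where
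$$G_\delta(u)=u-(1-\delta)|Cu+b|,\qquad 0\le\delta<1.$$
By Theorem 2.2(c), the map $u\mapsto|Cu+b|$ need not be nonexpansive in any norm.

We call a sign matrix $\Sigma$ *correct at $\delta$* if the linear system

$$u=(1-\delta)\Sigma(Cu+b),\qquad u\ge0 \tag{10}$$

has a solution. Every solution of (10) is a zero of $G_\delta$. We write $\Sigma(u)$ for the sign matrix that records the signs of $Cu+b$, with zero counted as positive.

Let $N$ be the least common denominator of the entries of $C$ and $b$. Let $\Gamma$ be the largest of $2$, $N$, and the absolute values of the entries of $NC$ and $Nb$. Set $k=n^2+n$ and

$$\begin{gathered}\bar\delta=\tfrac12(3n\Gamma)^{-n},\qquad\eta=\bar\delta^{\,n+1},\qquad R=\frac n\eta,\qquad\epsilon=\frac\eta{n\Gamma},\\ \mu=\Big(\frac{\bar\delta}{64n\Gamma}\Big)^{4n},\qquad\tau=\frac{\mu\epsilon}{8n\Gamma R}.\end{gathered} \tag{11}$$

All these numbers have encoding length polynomial in that of $(M,q)$.

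We use the central-cut ellipsoid method in the following form [8, Theorem 3.2.1]. It is given a dimension, a rational radius, and a rational volume threshold. It produces rational centers, and for each center it receives a rational halfspace whose boundary passes through that center. The number of centers and their encoding lengths are polynomial in the dimension and in the lengths of the radius and threshold. The work is polynomial in these quantities and in the lengths of the cuts. The method ends with an ellipsoid whose volume is at most the threshold. This ellipsoid contains every point of the initial ball that lies in all the halfspaces.

**ALGORITHM 3.1.** *Run the central-cut ellipsoid method on the pairs $(Y,h)\in\Re^{n\times n}\times\Re^n\cong\Re^k$, starting from the ball of radius $9R$ about the origin, with volume threshold $(\tau/k)^k$. At a center $(Y,h)$, proceed as follows.*

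1. *If $Y$ is not positive definite, find a rational $v\ne0$ with $v^TYv\le0$. Cut with the halfspace of pairs $(Y',h')$ such that $v^TY'v\ge v^TYv$.*
2. *Otherwise let $u=Y^{-1}h$. If $\Sigma(u)$ is not correct at $\bar\delta$, cut with the halfspace*
$$G_{\bar\delta}(u)^T(Y'u-h')\ge0. \tag{12}$$
3. *If $\Sigma(u)$ is correct at $\bar\delta$, end the search and apply linear programming to (10) with $\Sigma=\Sigma(u)$ and $\delta=0$. If there is a solution $u^*$, return $x^*=(I+M)^{-1}(u^*-q)$.*

*If no point has been returned when the search ends, return "none."*

The pair $(Y,h)$ is a guess for a multiplier and for its product with the solution. Although (3) is not jointly linear in the multiplier and the solution, it is linear in this pair. To bound the search, we need a multiplier that is not too badly conditioned. The next lemma supplies one for the perturbed equation, however ill conditioned $W$ may be.

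**LEMMA 3.1.** *Let $M$ be hidden monotone and let $0<\delta<1$. Then there is a matrix $Y_\delta$ with $\|Y_\delta\|\le4$ and*
$$\Phi(Y_\delta,(1-\delta)C;u)\ge\Big(\frac{\delta}{64n\Gamma}\Big)^{4n}\|u\|^2\quad\forall u.$$

*Proof.* We first move the ill conditioning into a diagonal matrix. By Lemma 2.2(a) and (b), Lemma 2.3 applies to $(1-\delta/2)C$. It yields $D=\mathrm{diag}(d_i)$, a matrix $\tilde Y$, and $\tilde C=(1-\delta/2)DCD^{-1}$. By (7) and (9), the pair $\tilde Y,\tilde C$ satisfies (8) with $K=4$. Put
$$Z=\tilde Y+\tfrac\delta4I,\qquad E=(1-\delta)DCD^{-1}.$$
Then $E=(1-\delta')\tilde C$ with $\delta/2\le\delta'<1$. Lemmas 2.2(b) and 2.3 give

$$\|Z\|\le4,\qquad\|E\|\le2,\qquad\Phi(Z,E;u)\ge\tfrac\delta8\|u\|^2\quad\forall u. \tag{13}$$

Next we shorten the large gaps in $D$. Renumber the coordinates so that $d_1\ge\dots\ge d_n$, and let $\rho=64n\Gamma/\delta$. Divide $\{1,\dots,n\}$ into consecutive blocks by cutting between $i$ and $i+1$ whenever $d_i/d_{i+1}>\rho^2$. Define $\hat D=\mathrm{diag}(\hat d_i)$ by $\hat d_1=1$ and
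$$\frac{\hat d_i}{\hat d_{i+1}}=\begin{cases}\rho&\text{at a cut,}\\ d_i/d_{i+1}&\text{elsewhere.}\end{cases}$$
Then $\rho^{-2(n-1)}\le\hat d_i\le1$ for all $i$.

Let $\hat E=(1-\delta)\hat DC\hat D^{-1}$, and let $E_0$ and $Z_0$ be the block diagonal parts of $E$ and $Z$. The diagonal blocks of $\hat E$ are those of $E$. If $i<j$ lie in different blocks, then $\rho\le\hat d_i/\hat d_j\le\rho^{-1}d_i/d_j$. Therefore
$$|\hat E_{ij}|\le|E_{ij}|/\rho\le\Gamma/\rho,\qquad|\hat E_{ji}|\le|C_{ji}|/\rho\le\Gamma/\rho,$$
and so $\|\hat E-E_0\|\le n\Gamma/\rho=\delta/64$.

Apply (13) to a vector supported on one block, and discard the terms of $|Zu|^T|Eu|$ whose indices lie outside that block. This can only increase $\Phi$. Summing over the blocks gives $\Phi(Z_0,E_0;u)\ge\frac\delta8\|u\|^2$ for all $u$. Since $\|Z_0\|\le4$, it follows that
$$\Phi(Z_0,\hat E;u)\ge\Big(\frac\delta8-\frac{4\delta}{64}\Big)\|u\|^2=\frac\delta{16}\|u\|^2.$$
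Take $Y_\delta=\hat DZ_0\hat D$. Then $\|Y_\delta\|\le4$, and by (7),
$$\Phi(Y_\delta,(1-\delta)C;u)=\Phi(Z_0,\hat E;\hat Du)\ge\frac\delta{16}\rho^{-4(n-1)}\|u\|^2\ge\rho^{-4n}\|u\|^2.\qquad\square$$

The second lemma shows that an approximate zero of $G_{\bar\delta}$ is enough to solve the LCP exactly.

**LEMMA 3.2.** *Let $M$ be hidden monotone.*

*(a) For each $\delta\in(0,1)$, the map $G_\delta$ has a unique zero $u_\delta$.*

*(b) The point $\bar u=u_{\bar\delta}$ satisfies $\|\bar u\|\le R$, and $\Sigma(u)$ is correct at $\bar\delta$ whenever $\|u-\bar u\|<\epsilon$.*

*(c) If LCP$(M,q)$ has a solution, then every sign matrix that is correct at $\bar\delta$ is correct at $0$.*

*Proof.* (a) By the triangle inequality in each component, for every matrix $Y$ and all $u,u'$,

$$\big(G_\delta(u)-G_\delta(u')\big)^TY(u-u')\ge\Phi(Y,(1-\delta)C;u-u'). \tag{14}$$

By Lemma 3.1, the continuous map $Y_\delta^TG_\delta$ is strongly monotone, so it has a unique zero. The matrix $Y_\delta$ is positive definite and hence nonsingular. This proves (a).

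(b) Fix a sign matrix $\Sigma$. By Lemmas 3.1 and 2.2(c), the equations in (10) have a unique solution for each $\delta\in(0,1)$. Multiply these equations by $N$. Each entry of the matrix and of the right-hand side is then an integer polynomial in $\delta$ of degree at most one, whose coefficients have absolute sum at most $3\Gamma$.

By Cramer's rule, the solution has components $f_i(\delta)/f_0(\delta)$. Here $f_0,\dots,f_n$ are integer polynomials of degree at most $n$ whose coefficients have absolute sum at most $(3n\Gamma)^n=1/(2\bar\delta)$. If such a polynomial $f$ is not identically zero, comparing its lowest term with the others gives

$$\delta^n/2\le|f(\delta)|\le1/(2\bar\delta)\qquad\forall\delta\in(0,\bar\delta]. \tag{15}$$

Taking $\Sigma=\Sigma(\bar u)$, we see that each component of $\bar u$ is zero or lies in $[\eta,1/\eta]$. Thus $\|\bar u\|\le R$. Since $|C\bar u+b|=\bar u/(1-\bar\delta)$, each nonzero component of $C\bar u+b$ has absolute value at least $\eta$.

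If $\|u-\bar u\|<\epsilon$, then $\|C(u-\bar u)\|<\eta$, because $\|C\|\le n\Gamma$. Hence $\Sigma(u)(C\bar u+b)=|C\bar u+b|$. So $\bar u$ solves (10) with $\Sigma=\Sigma(u)$ and $\delta=\bar\delta$.

(c) Let $\Sigma$ be correct at $\bar\delta$. By (15), each $f_i$ has constant sign on $(0,\bar\delta]$. Hence $\Sigma$ is correct at every $\delta$ in this interval, and the solution of (10) is $u_\delta$. It suffices to show that $u_\delta$ stays bounded as $\delta\to0$, for then any cluster point solves (10) with $\delta=0$.

Let $G_0(u^*)=0$, so that $G_\delta(u^*)=\delta u^*$, and put $e=u_\delta-u^*$. Let $Y$ and $K$ be as in Lemma 2.2(a). By (14) and (8),
$$-\delta\,(u^*)^TYe\ge\Phi(Y,(1-\delta)C;e)\ge\delta\,e^TYe\ge\frac\delta K\|Ce\|^2.$$
Also $e=(1-\delta)\big(|Cu_\delta+b|-|Cu^*+b|\big)-\delta u^*$. Therefore
$$\|e\|\le\|Ce\|+\|u^*\|\le\big(K\|Y\|\|u^*\|\|e\|\big)^{1/2}+\|u^*\|,$$
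which bounds $\|e\|$ independently of $\delta$. □

The constants $K$ and $\|Y\|$ were used only to obtain a cluster point. They do not enter the running time.

**THEOREM 3.1.** *For rational $M$ and $q$, Algorithm 3.1 stops in time polynomial in the encoding length of $(M,q)$, and any point it returns solves LCP$(M,q)$. If $M$ is hidden monotone, it returns "none" only when LCP$(M,q)$ has no solution.*

*Proof.* Step 1 can be carried out by symmetric Gaussian elimination on $Y+Y^T$. Steps 2 and 3 involve linear systems and linear programs of polynomial size. The normal of (12) is nonzero, since $G_{\bar\delta}(u)=0$ would make $\Sigma(u)$ correct at $\bar\delta$. Both kinds of cut pass through the center and have polynomial encoding length. This proves the time bound. A returned point solves the LCP because $G_0(u^*)=0$.

Now let $M$ be hidden monotone. By Lemma 3.2(c), it suffices to show that the search reaches Step 3. Let $\bar Y=Y_{\bar\delta}$ be given by Lemma 3.1, and let $\mathcal B$ be the ball of radius $\tau$ about $(\bar Y,\bar Y\bar u)$ in $\Re^k$. Its points have norm at most $4\sqrt n+4R+\tau\le9R$, and its volume exceeds $(\tau/k)^k$. We claim that every $(Y',h')\in\mathcal B$ satisfies every cut.

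For a cut in Step 1,
$$v^TY'v\ge(\mu-\tau)\|v\|^2>0\ge v^TYv.$$

For a cut in Step 2, put $s=\|u-\bar u\|$. By Lemma 3.2(b), $s\ge\epsilon$. Hence
$$\|u\|+1\le s+R+1\le3Rs/\epsilon,\qquad\|G_{\bar\delta}(u)\|\le(1+\|C\|)s\le2n\Gamma s.$$
Using (14), Lemma 3.1, and (11), we obtain
$$\begin{aligned}G_{\bar\delta}(u)^T(Y'u-h')&\ge G_{\bar\delta}(u)^T\bar Y(u-\bar u)-\tau\,\|G_{\bar\delta}(u)\|\,(\|u\|+1)\\&\ge\mu s^2-\frac{6n\Gamma R\tau}{\epsilon}s^2=\frac\mu4s^2>0.\end{aligned}$$

This proves the claim. If Step 3 were never reached, the method would end with an ellipsoid of volume at most $(\tau/k)^k$ that contains $\mathcal B$, which is impossible. □

## 4. Comparison with Known Classes.

In view of Theorem 2.2(b), one might expect hidden monotone matrices to have small optimized handicap. Theorem 3.1 would then follow from [6]. This expectation fails already for $n=3$. For $0<\varepsilon\le1/2$, let
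$$M_\varepsilon=\begin{bmatrix}1&1&\varepsilon-1\\0&\varepsilon^2&1\\-\varepsilon&-1&\varepsilon\end{bmatrix}.$$

**THEOREM 4.1.** *Let $n\ge3$ and $0<\varepsilon\le1/2$. Every $n\times n$ matrix $M$ in some neighborhood of $\mathrm{diag}(M_\varepsilon,I_{n-3})$ has a strict multiplier and satisfies*
$$1+4\kappa^*(M)\ge\frac1{6\sqrt\varepsilon}.$$

*Proof.* First let $M=M_\varepsilon$. Use the coordinates $a=v_2$, $c=v_3$, $h=\varepsilon(v_1-v_3)$, and let $w=Mv$. Then
$$v_1=h/\varepsilon+c,\qquad w_1=h/\varepsilon+a+\varepsilon c,\qquad w_2=\varepsilon^2a+c,\qquad w_3=-(a+h).$$
Define $W$ by $y=W^Tv=(\varepsilon(h+c),\,v_2+w_2,\,v_3+w_3)^T$. For $i=2,3$, the $i$th term of (5) is $v_iw_i+\min\{v_i^2,w_i^2\}$. Discarding $\min\{v_2^2,w_2^2\}$, we get
$$\phi(v)\ge h^2+\varepsilon^2a^2+\min\{c^2,(a+h)^2\}+\varepsilon\min\{(h+c)c,\ (h+c)(a+\varepsilon c)\}.$$

If the last minimum is attained by its first term, the right-hand side is at least $\varepsilon^2a^2+h^2+\varepsilon hc+\varepsilon c^2$. This form is positive definite because $\varepsilon<4$. Otherwise the right-hand side equals one of
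$$\Big(\varepsilon a+\frac{h+c}2\Big)^2+\varepsilon^2\Big(c+\frac h2\Big)^2+\Big[h^2+c^2-\frac{(h+c)^2}4-\frac{\varepsilon^2h^2}4\Big],$$
$$\Big(\varepsilon c+\frac{a+\varepsilon h}2\Big)^2+\Big[\Big(\frac34+\varepsilon^2\Big)a^2+\Big(2+\frac\varepsilon2\Big)ah+\Big(2-\frac{\varepsilon^2}4\Big)h^2\Big].$$
The first bracket is at least $(h^2+c^2)/4$. The second is positive definite in $(a,h)$, since
$$(2+\varepsilon/2)^2\le\tfrac{81}{16}<\tfrac{93}{16}\le3(2-\varepsilon^2/4).$$
Both forms are therefore positive definite in $(a,c,h)$, and $W$ is a strict multiplier.

For $v=(1,-2,0)^T$ and $v=(3,-\varepsilon,1)^T$, the products $v_i(Mv)_i$ are, respectively,
$$(-1,\ 4\varepsilon^2,\ 0)\qquad\text{and}\qquad(6,\ -\varepsilon(1-\varepsilon^3),\ -\varepsilon).$$
Let $D=\mathrm{diag}(d_i)$ be positive and let $\chi=1+4\kappa(DM)$. Then (4) gives $d_1\le4\chi\varepsilon^2d_2$ and $\varepsilon(1-\varepsilon^3)d_2\le6\chi d_1$. Multiplying these inequalities eliminates $D$ and yields
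$$\chi^2\ge\frac{1-\varepsilon^3}{24\varepsilon}>\frac1{36\varepsilon}.$$

For $n>3$, put $y_i=v_i$ for $i>3$ and pad the two vectors with zeros. Under a small perturbation of $M$, the function $\phi$ stays positive on the unit sphere. The five nonzero products keep their signs and vary continuously, and all other products remain zero. Hence the bound $\chi^2>1/(36\varepsilon)$ persists for every $D$. □

For $\varepsilon=4^{-\ell}$, the matrix $M_\varepsilon$ has encoding length $O(\ell)$, while $1+4\kappa^*(M_\varepsilon)\ge2^\ell/6$. Conversely, the P-matrices at the end of §2 have finite handicap and no multiplier. Thus neither Theorem 3.1 nor the result of [6] contains the other.

Whether some $DM$ is positive semidefinite is a semidefinite feasibility problem. For hidden monotonicity we have the following hardness result, by a reduction of the kind used by Poljak and Rohn [14] and Coxson [4]. A similar contrast between solving and recognizing occurs in [1].

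**THEOREM 4.2.** *It is co-NP-hard to decide whether a rational matrix is hidden monotone.*

*Proof.* It is NP-complete to decide whether a graph has a cut with at least $\ell$ edges [7]. Let $B$ be an oriented edge-vertex incidence matrix of the graph, and let $\mathbf 1$ be the vector of ones, so that $B\mathbf 1=0$. Let $\beta$ be the maximum of $\|B\sigma\|$ over all $\pm1$ vectors $\sigma$. A maximum cut has $\beta^2/4$ edges.

Compute a rational $t$ of polynomial length with $2\sqrt{\ell-1}<1/t<2\sqrt\ell$. Then $t\beta>1$ if a cut with at least $\ell$ edges exists, and $t\beta<1$ otherwise. Put
$$U=\begin{bmatrix}\mathbf 1^T&0\\0&B\end{bmatrix},\qquad V=t\begin{bmatrix}0&B^T\\\mathbf 1&0\end{bmatrix},\qquad C=VU=t\begin{bmatrix}0&B^TB\\\mathbf 1\mathbf 1^T&0\end{bmatrix}.$$
Since $C^2=0$, the matrix $M=I-2C$ has Cayley transform $C$.

Suppose that $t\beta<1$. For every nonzero $z=(\zeta,\xi)$, with $\zeta$ a scalar,
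$$|U^Tz|^T|Vz|=2t|\zeta|\,\|B^T\xi\|_1\le2t\beta|\zeta|\|\xi\|<\|z\|^2.$$
By Lemma 2.4 with $A=I$, the matrix $M$ is hidden monotone.

Suppose that $t\beta>1$. Let $\sigma$ attain $\beta$, let $S=\mathrm{diag}(\sigma)$, and let $\Sigma=\mathrm{diag}(S,S)$. The vector $u=(SB^TB\sigma/\beta,\ \sigma)$ satisfies $\Sigma Cu=t\beta u$. Thus $I-(1-\delta)\Sigma C$ is singular for $\delta=1-1/(t\beta)\in(0,1)$. By Lemma 2.2, $M$ is not hidden monotone. □

This is consistent with Theorem 3.1, because Algorithm 3.1 never verifies a multiplier. It only tests the sign patterns that its trial multipliers suggest.

## 5. Concluding Remarks.

On the orthant, modifying the projection direction by a matrix works for a class strictly larger than the positive semidefinite matrices and their diagonal scalings. The existence of such a modification is enough for polynomial-time solvability. Algorithm 3.1 is a complexity result: it searches in dimension $n^2+n$ with very small tolerances, and we make no claim for its practical performance.

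Two questions remain. First, the natural residual changes when the rows of $(M,q)$ are scaled, and our proof does not cover the case where only $DM$ is assumed to be hidden monotone for an unknown positive diagonal $D$. Second, Solodov and Tseng also modify the direction obtained from a matrix splitting [15, Algorithm 2.2]. Each splitting defines its own class of multipliers, and we do not know whether Theorem 2.2 and Lemma 3.1 have analogues for these classes.

## REFERENCES

[1] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432, 2025.

[2] A. Ben-Tal and A. Nemirovski, *On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty*, SIAM J. Optim., 12 (2002), pp. 811–833.

[3] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, New York, 1992.

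[4] G. E. Coxson, *The P-matrix problem is co-NP-complete*, Math. Programming, 64 (1994), pp. 173–178.

[5] C. Daskalakis, G. Farina, and B. H. Zhang, *Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$*, arXiv:2607.23863, 2026.

[6] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.

[7] M. R. Garey, D. S. Johnson, and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci., 1 (1976), pp. 237–267.

[8] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, 2nd ed., Springer, Berlin, 1993.

[9] B. He, *A new method for a class of linear variational inequalities*, Math. Programming, 66 (1994), pp. 137–144.

[10] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, Berlin, 1991.

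[11] O. L. Mangasarian, *Linear complementarity problems solvable by a single linear program*, Math. Programming, 10 (1976), pp. 263–270.

[12] K. G. Murty, *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann, Berlin, 1988.

[13] C. H. Papadimitriou and T. Roughgarden, *Computing correlated equilibria in multi-player games*, J. ACM, 55 (2008), Article 14.

[14] S. Poljak and J. Rohn, *Checking robust nonsingularity is NP-hard*, Math. Control Signals Systems, 6 (1993), pp. 1–9.

[15] M. V. Solodov and P. Tseng, *Modified projection-type methods for monotone variational inequalities*, SIAM J. Control Optim., 34 (1996), pp. 1814–1830.

[16] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm, *Expected variational inequalities*, arXiv:2502.18605, 2025.
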